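# Prisoner's Dilemma with a Controlled Selector: The Role of Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the weak imitation of success dynamics of Manshadi and Saberi, the nodes of a $k$-regular graph play prisoner's dilemma, and a coin tossed before each update decides whether payoffs count. We ask what happens when the bias of this coin is set by a controller who watches the population. For a fixed small bias, the threshold $b/c\approx k$ is known not to depend on the girth. We show that the girth limits what a controller can gain.

Let $\eta$ be the largest allowed strength of selection. Suppose that $k\ge3$, the girth is at least $2r+1\ge5$, $b/c$ differs from $k$ by at least a constant factor, and $\eta$ is below a bound independent of the number $n$ of nodes. Then under every controller, two players of the disfavored action take over with probability $O\big(1/n+\eta r^9(k-1)^{-r}\log k\big)$. Conversely, on arbitrarily long chains of expanders whose degree is large compared with the logarithm of their size, a controller lets two adjacent cooperators take over with probability bounded away from zero whenever $b/c>k/(k-2)$. The two bounds match up to a factor $O(\log k)$ when $2\le b/c\le k/2$, the required girth is $5,6,7,8,11$ or $12$, and $k-1$ is a large prime power.

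## 1 Introduction

In prisoner's dilemma on a network, a cooperator pays a cost $c$ for each of its neighbors and gives each of them a benefit $b$. A defector pays and gives nothing. Ohtsuki et al. [11] predicted that when players tend to copy successful neighbors, cooperation is favored on a large graph of degree $k$ if $b/c>k$.

Manshadi and Saberi [9] proved a result of this kind for a dynamics called weak imitation of success. Before each update a coin of bias $\epsilon$, the *selector*, decides whether the updating player looks at payoffs or copies a uniformly random neighbor. They showed that cooperation is favored on large regular graphs of girth at least $7$ when $b/c>k^2/(k-1)$ and $\epsilon$ is polynomially smaller than $n^{-4}$. They attributed this to the absence of short cycles.

Later work removed the girth from the picture. Chen [4] studied death-birth updating, which agrees with weak imitation of success to first order in $\epsilon$. He showed that on every connected $k$-regular graph, the first-order effect of selection on randomly placed cooperators has the sign of $b(n-2k)-ck(n-2)$. This expansion has been extended to all initial configurations [6] and to all weighted graphs [1]. Beyond first order, there are diffusion limits for selection of order $1/n$ [5], and a proof of the rule $b/c>k$ on $\mathbb Z^d$, $d\ge3$, for small fixed selection [8]. In all these works the intensity of selection is constant in time.

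The selector suggests a different question: *does it matter when payoffs count?* Suppose that a controller watches the population and sets the bias of the selector at each step. One may think of a platform that decides when scores are displayed. The controller cannot change a payoff, an edge or an action, and does not know who will update next.

We show that such a controller can overturn the rule $b/c>k$. There are arbitrarily large regular graphs, of large degree, on which it gives two cooperators a chance of taking over that does not vanish with $n$, as soon as $b/c>k/(k-2)$. We also show that girth limits this power. When selection is below a bound independent of $n$, and $b/c$ is not close to $k$, the advantage of the disfavored action is at most inversely proportional to the Moore bound, up to logarithmic factors. Chains of generalized polygons show that this order is correct for the girths at which they exist.

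Our starting point is the recursion for pairwise correlations in [9]. A controller can exploit fluctuations, so the expected correlations used there do not suffice, and we need bounds that hold along the trajectory. Our lower bound uses the number of inversions, which Cox and Durrett [7] and Sturm and Swart [13] used to study voter model interfaces.

The control model is in the spirit of semi-random sources [12] and biased random walks [2]. Zino, Como and Fagnani [15] study feedback control of an evolutionary process on a graph, but their controller inserts the new type and aims to shorten its spreading time. The tension between selection within groups and between groups, which our controller exploits, is familiar from multilevel selection [14]; see also [10].

## 2 Problem Definition and Preliminaries

Let $G=(V,E)$ be a simple connected $k$-regular graph with $n$ nodes and $k\ge3$. Let $P$ be its adjacency matrix divided by $k$. A configuration is a vector $x\in\{0,1\}^V$, where $x_i=1$ means that $i$ cooperates, and $N=\sum_ix_i$. The payoff vector is $u=k(bP-cI)x$. We assume $b,c\ge0$ and, as in [9], $k(b+c)<1$. Put

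$$h_i(x)=\frac1k\sum_{j\sim i}x_j\big(u_j-(Pu)_i\big).$$

**Controlled Weak Imitation of Success.** Fix $\epsilon\in(0,1]$. At time $t$, a *policy* chooses the bias $\epsilon_t\in[0,\epsilon]$ of the selector as a function, possibly random, of the history so far. Then a uniformly random node $i$ updates, and it becomes a cooperator with probability

$$(PX_t)_i+\epsilon_th_i(X_t).\tag{1}$$

The constant policy $\epsilon_t=\epsilon$ is the dynamics of [9], and $\epsilon_t=0$ is the voter model. We measure the strength of selection by

$$\eta=\epsilon k(b+c),\qquad \eta_t=\epsilon_tk(b+c).$$

Let $\xi=(I-P)x$ and $\rho_i=|\xi_i|$. Thus $\rho_i$ is the fraction of the neighbors of $i$ that disagree with $i$. Let $D=\langle\xi,x\rangle$, which is the number of disagreeing edges divided by $k$. The positive and negative parts of $\xi$ each sum to $D$, so $\sum_i\rho_i=2D$.

If all neighbors of $i$ play the same action, then $h_i=0$. Otherwise let $u_i^+$ and $u_i^-$ be the mean payoffs of its cooperating and defecting neighbors. Then

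$$h_i=\rho_i(1-\rho_i)(u_i^+-u_i^-).\tag{2}$$

Node $i$ changes its action, or *flips*, with probability $\tilde\rho_i/n$, where

$$\tilde\rho_i=\rho_i+\epsilon_t(1-2x_i)h_i,\qquad|\tilde\rho_i-\rho_i|\le\eta_t\rho_i.\tag{3}$$

We call $\tilde\rho_i$ the flip rate. Since $\eta<1$, under every policy the process reaches $\vec0$ or $\vec1$ almost surely. The action that remains is said to *take over*.

For a function $f$ of the configuration, let $\partial_if$ be its change when $i$ flips. We call $f$ $K$-Lipschitz if $|\partial_if|\le K$ always. Define

$$Lf=\sum_i\rho_i\,\partial_if,\qquad L_tf=\sum_i\tilde\rho_i\,\partial_if.$$

The expected change of $f$ in step $t$ is $L_tf/n$. For a symmetric matrix $A$ we have

$$\partial_i\langle x,Ax\rangle=2(1-2x_i)(Ax)_i+A_{ii},\qquad L\langle x,Ax\rangle=-2\langle\xi,Ax\rangle+\sum_i\rho_iA_{ii}.\tag{4}$$

Let $P_d$ be the transition matrix of a non-backtracking walk of length $d$. It is symmetric and stochastic, and with $q=k-1$,

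$$P_0=I,\qquad P_1=P,\qquad PP_d=\tfrac1kP_{d-1}+\tfrac qkP_{d+1}\quad(d\ge1).\tag{5}$$

Put $Z_d=\langle\xi,P_dx\rangle$. Then $Z_0=D$ and $|Z_d|\le D$. The drift in the number of cooperators is $L_tN=\epsilon_t\Delta$, where

$$\begin{aligned}\Delta=\sum_ih_i&=k\langle x,(I-P^2)(bP-cI)x\rangle\\&=(b-kc)D+k(b-c)Z_1+qbZ_2.\end{aligned}\tag{6}$$

The first term expresses the rule $b/c>k$. We call cooperation *disfavored* if $b<kc$, and defection disfavored if $b>kc$. Logarithms are natural, and all constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Main Theorems

The first theorem bounds the power of every policy.

**Theorem 3.1.** *There is an absolute constant $C\ge1$ with the following property. Let $G$ have girth at least $2r+1$, where $r\ge2$, and let $b\ne kc$. Put*

$$s=k(k-1)^{r-1},\qquad\delta=\frac{|b-kc|}{b+kc},\qquad\Lambda=\frac{Cr^9\log k}{\delta},$$

*and suppose that $\eta\le\delta/(16k\Lambda)$. Start from any configuration in which $M_0$ nodes play the disfavored action, and let $\pi$ be the probability that this action takes over.*

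*(a) Under every policy,*

$$\pi\le(1+2\eta\Lambda)\,M_0\Big(\frac1n+\frac{4\eta\Lambda}{s}\Big).$$

*(b) If the policy always keeps $\epsilon_t\ge\alpha\epsilon$, and $\alpha\delta s\ge8k\Lambda$, then*

$$\pi\le\exp\Big(-\frac{\alpha\delta\eta}{13k}(n-M_0)\Big).$$

For example, take girth $7$, $\alpha=1/2$ and $k$ large. The condition $\alpha\delta s\ge8k\Lambda$ then holds outside a window $b/c=k\pm O(\sqrt{\log k})$. Above this window, and for $\eta$ as in the theorem, two cooperators take over with probability bounded below independently of $n$, however an adversary varies $\epsilon_t$ in $[\epsilon/2,\epsilon]$.

The second theorem shows that the bound in (a) needs a term that does not vanish with $n$.

**Theorem 3.2.** *Let $B$ be a $k$-regular graph on $m$ nodes whose second largest adjacency eigenvalue is at most $k/2$, and suppose that $k\ge256(1+\log m)$. For every $\ell\ge2$ there is a connected $k$-regular graph $B^{(\ell)}$ on $\ell m$ nodes, with girth at least that of $B$, on which the following holds. If $(k-2)b>kc$ and $\epsilon\in(0,1]$, then there is a policy under which any two adjacent cooperators, in a population of defectors, take over with probability at least*

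$$\frac{\epsilon\,\big((k-2)b-kc\big)}{75m}.$$

To compare the theorems, start from a random adjacent pair of cooperators, as in [9]. Take the supremum of their probability of taking over, over all policies and all connected $k$-regular graphs with girth at least $g$ and at least $n$ nodes. Let $\Pi(k,g)$ be its limit as $n\to\infty$.

**Corollary 3.3.** *Let $r\in\{2,3,5\}$ and $g\in\{2r+1,2r+2\}$, and let $k-1$ be a sufficiently large prime power. Suppose that $2\le b/c\le k/2$ and that $\eta k\log k$ is below a sufficiently small absolute constant. Then*

$$\Omega\Big(\frac{\eta}{k^r}\Big)\le\Pi(k,g)\le O\Big(\frac{\eta\log k}{k^r}\Big).$$

*Under the constant policy, the probability of taking over is exponentially small in $n$ on all these graphs.*

*Proof.* Here $\delta\ge1/3$, so the upper bounds follow from Theorem 3.1, with $\alpha=1$ in part (b). For the lower bound, let $B$ be the incidence graph of a projective plane, generalized quadrangle or generalized hexagon of order $q$. It has girth $2r+2$, it has $2(1+q+\dots+q^r)\le2k^r$ nodes, and its second eigenvalue is at most $\sqrt{3q}$ [3, Section 6.5]. Apply Theorem 3.2, noting that $(k-2)b-kc\ge k(b+c)/4$. ∎

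**Main Proof Ideas.** By (6), a controller can help the disfavored action only when $|Z_1|+|Z_2|$ is at least of order $D/k$. This can happen because few edges disagree, so that nothing averages out. It can also happen because a bottleneck separates two regions with different densities. We show that both situations are rare when spheres of radius $r$ have $s$ nodes. For the lower bound, we build a chain of bottlenecks and switch selection on only when all disagreement lies on them.

### 3.1 The Upper Bound

Let $Z=(Z_1,\dots,Z_{2r-1})$, and let $|Z|$ be its Euclidean norm. The following lemma concerns only the voter model. It is proved in Section 4, and it determines the constant $C$.

**Lemma 3.4.** *Let $G,r,s,\delta,\Lambda$ be as in Theorem 3.1. There is a $\Lambda$-Lipschitz function $H$ with $H(\vec0)=H(\vec1)=0$ such that, in every configuration,*

$$LH\le-\Big(|Z|-\frac{\delta D}{8k}\Big)^++\frac{\Lambda D}{s}.$$

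*Proof of Theorem 3.1.* Let $M$ be the number of nodes that play the disfavored action. By (6) and $|b-kc|\ge\delta(b+c)$,

$$L_tM\le\eta_t\Big(-\frac{\delta D}k+2|Z|\Big)\le-\frac{3\delta\eta_t}{4k}D+2\eta\Big(|Z|-\frac{\delta D}{8k}\Big)^+.$$

Put $F=M+2\eta H$. By (3), $L_tH\le LH+2\eta_t\Lambda D$. Since $4\eta\Lambda\le\delta/(4k)$, Lemma 3.4 gives

$$L_tF\le\Big(\frac{2\eta\Lambda}s-\frac{\delta\eta_t}{2k}\Big)D.\tag{7}$$

We have $2\eta\Lambda\le1/24$ and $|F-M|\le2\eta\Lambda\min(M,n-M)$. Also $23/24\le|\partial_iF|\le25/24$ and $\eta\le1/48$, so

$$\tfrac32D\le\sum_i\tilde\rho_i(\partial_iF)^2\le3D.\tag{8}$$

We use the bounds $1+z+z^2/3\le e^z\le1+z+z^2$, valid for $|z|\le1$.

For (a), take $\theta=4\eta\Lambda/s$. By (7) and (8),

$$L_te^{-\theta F}\ge e^{-\theta F}\big(-\theta^2D/2+\theta^2D/2\big)=0.$$

At absorption $F$ equals $0$ or $n$, so optional stopping gives

$$\pi\le\frac{1-e^{-\theta F(X_0)}}{1-e^{-\theta n}}\le F(X_0)\Big(\frac1n+\theta\Big).$$

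The last step uses $z/(1-e^{-z})\le1+z$ for $z>0$. Since $F(X_0)\le(1+2\eta\Lambda)M_0$, this proves (a).

For (b), the hypotheses and (7) give $L_tF\le-\alpha\delta\eta D/(4k)$. With $\theta=\alpha\delta\eta/(12k)$, (8) yields $L_te^{\theta F}\le0$. Hence $\pi\le e^{-\theta(n-F(X_0))}$, and $n-F(X_0)\ge\frac{23}{24}(n-M_0)$. ∎

### 3.2 The Lower Bound

Fix two disjoint edges $vv'$ and $ww'$ of $B$, and take copies $B_1,\dots,B_\ell$ of $B$, called *blocks*. For each $j<\ell$, delete the edges $w_jw'_j$ and $v_{j+1}v'_{j+1}$, and add the *links* $w_jv_{j+1}$ and $w'_jv'_{j+1}$. These two links form *junction* $j$. The resulting graph $B^{(\ell)}$ is $k$-regular, and each node lies on at most one link.

A cycle that uses a link contains a path from $w$ to $w'$ inside the leftmost block that it visits. This path and the deleted edge form a cycle of $B$. So the girth has not decreased.

By the eigenvalue assumption, a set of $a$ nodes of a block, with $0<a<m$, sends at least

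$$\frac k2\cdot\frac{a(m-a)}m-2\ \ge\ \frac k4\cdot\frac{a(m-a)}m\tag{9}$$

edges to the rest of that block. In particular $B^{(\ell)}$ is connected.

We use three kinds of configurations.

- In a *prefix*, the cooperators are exactly the blocks $1,\dots,j$, for some $0\le j\le\ell$.
- In an *interval*, the cooperators are a union of consecutive blocks. This includes $\vec0$ and $\vec1$.
- In a *near-prefix*, there is a block whose minority has at most two nodes, all earlier blocks cooperate, and all later blocks defect.

**Lemma 3.5.** *Suppose that a configuration $x$ on $B^{(\ell)}$ equals $x'-x''$ for two near-prefixes $x',x''$. Then the voter model started from $x$ reaches an interval after at most $24m$ flips in expectation.*

The proof is in Section 5. We also need an elementary estimate.

**Lemma 3.6.** *Let $U_0,U_1,\dots$ be an adapted process in $[0,n]$ that is almost surely absorbed in $\{0,n\}$, with $\mathbb EU_0=2$ and $\mathbb EU_0^2\le\sigma$. Suppose that, before absorption, its increments have conditional mean at least $\gamma\in(0,1]$ and conditional second moment at most $\sigma$. Then it is absorbed at $n$ with probability at least $\gamma/\sigma$.*

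*Proof.* Let $K=\sigma/\gamma$. If $y\ge0$ and $y+d\ge0$, then

$$\frac1{y+d+K}-\frac1{y+K}=\frac1{(y+K)^2}\Big(-d+\frac{d^2}{y+d+K}\Big)\le\frac{-d+d^2/K}{(y+K)^2}.$$

So $U_j/(U_j+K)$ is a bounded submartingale. By the Cauchy–Schwarz inequality, the probability in question is at least

$$\mathbb E\frac{U_0}{U_0+K}\ge\frac{(\mathbb EU_0)^2}{\mathbb E[U_0(U_0+K)]}\ge\frac4{\sigma+2K}\ge\frac1K.\qquad∎$$

*Proof of Theorem 3.2.* The policy sets $\epsilon_t=\epsilon$ when $X_t$ is an interval, and $\epsilon_t=0$ otherwise. Let $U_0$ be the number of cooperators when an interval is first reached. Split the rest of the trajectory into *excursions*, each consisting of a flip out of an interval and the voter steps that lead to the next interval. Let $U_j$ be the number of cooperators after $j$ excursions.

The initial configuration is a difference of near-prefixes. If the pair lies in block $j$, let $x''$ be the prefix of length $j-1$ and let $x'=x''+x$. If the pair is a link of junction $j$, start from the prefix of length $j$. Add the right endpoint to get $x'$, and remove the left endpoint to get $x''$. In the voter model each flip changes $N$ by $\pm1$ with equal probability. Lemma 3.5 therefore gives $\mathbb EU_0=2$ and $\mathbb EU_0^2\le4+24m\le25m$.

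An interval is a difference of two prefixes. The first flip of an excursion occurs at a junction where one of them ends. Making the flip in that prefix shows that Lemma 3.5 applies again. So the increments of $U$ have second moment at most $1+24m\le25m$, and their mean is that of the first flip.

In an interval, every node has at most one disagreeing neighbor. Every cooperator therefore earns at least $(k-1)b-kc$, and every defector earns at most $b$. Put $\kappa=(k-2)b-kc$. By (2), $h_i\ge(1-1/k)\kappa\rho_i$. The mean change of $N$ at the first flip is

$$\frac{\epsilon\sum_ih_i}{\sum_i\tilde\rho_i}\ge\frac{\epsilon(1-1/k)\kappa}2\ge\frac{\epsilon\kappa}3.$$

Apply Lemma 3.6 with $\gamma=\epsilon\kappa/3$ and $\sigma=25m$. ∎

## 4 Proof of Lemma 3.4

We build $H$ from three functions, each of which vanishes at $\vec0$ and $\vec1$. The first controls $|Z|$ up to two error terms, $|Z_{2r}|$ and $\min(1,D)$. The other two remove these errors. Throughout, $\tau=\delta/(8kr^2)$.

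### 4.1 Contraction of the Correlations

By the girth assumption, $P_d$ has zero diagonal for $1\le d\le2r$. Apply (4) to $A=(I-P)P_d$ and use (5). This gives $LD=2Z_1$ and

$$LZ_d=-2Z_d+\frac2kZ_{d-1}\mathbf 1_{d\ge2}+\frac{2q}kZ_{d+1},\qquad1\le d\le2r-1.$$

For $d=1$, the diagonal term has cancelled $2Z_0/k$. This is a form of the correlation recursion of [9] that holds in each configuration.

The largest eigenvalue of a path on $2r-1$ nodes is $2\cos(\pi/2r)\le2-2/r^2$. Hence

$$\langle Z,LZ\rangle=-2|Z|^2+2\sum_{d=1}^{2r-2}Z_dZ_{d+1}+\frac{2q}kZ_{2r-1}Z_{2r}\le-\frac2{r^2}|Z|^2+2|Z||Z_{2r}|.\tag{10}$$

Next we bound the fluctuations of the vector $Y=(Z,\tau D)$. By (4), $|\partial_iD|\le1$, and

$$|\partial_iZ_d|\le2|(P_d\xi)_i|+1/k\le3,\qquad1\le d\le2r-1.$$

By (5), $\|P_d\xi\|\le\frac32(\|P\xi\|+\|\xi\|/k)$ for $d\ge1$. Moreover $\|\xi\|^2\le2D$. Since $(I-P)^2\preceq2(I-P)$,

$$\|P\xi\|^2\le2\langle\xi,P^2x\rangle\le2D/k+2|Z|.$$

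Using $\rho_i\le1$ and $\sum_i\rho_i=2D$, we conclude that

$$\Gamma:=\sum_i\rho_i|\partial_iY|^2=O(r)\,(D/k+|Z|).\tag{11}$$

Let $R=\sqrt{1+|Y|^2}$. Concavity of the square root gives $\partial_iR\le\partial_i(R^2)/(2R)$, and so

$$L(R-\tau D)\le\frac{\langle Z,LZ\rangle+\Gamma/2}R-2\tau Z_1\Big(1-\frac{\tau D}R\Big).$$

We have $0\le1-\tau D/R\le(1+|Z|^2)/R^2$. The last term is therefore at most $2\tau(|Z|+|Z|^2)/R$. Since $2\tau\le1/r^2$, (10) and (11) give

$$L(R-\tau D)\le-\frac{|Z|^2}{r^2R}+2|Z_{2r}|+O(r)\,\frac{D/k+|Z|}R.$$

Now $R\ge\max(1,\tau D,|Z|)$ and $|Z|\le\sqrt{2r}\,D$. Thus

$$\frac D{kR}\le\frac{8r^2}\delta\min(1,D),\qquad\frac{|Z|}R\le\sqrt{2r}\min(1,D).$$

We also have

$$(|Z|-\tau D)^+\le\frac{2|Z|^2}R+\sqrt{2r}\min(1,D).$$

Indeed, if $|Z|\ge\max(1,\tau D)$, then $R\le2|Z|$, and if $|Z|<1$, the second term suffices.

It follows that $H_1=2r^2(R-1-\tau D)$ satisfies

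$$LH_1\le-(|Z|-\tau D)^++4r^2|Z_{2r}|+\frac{C_1r^5}\delta\min(1,D)\tag{12}$$

for an absolute constant $C_1$. The function $H_1$ is $O(r^{5/2})$-Lipschitz.

### 4.2 Correlation at Distance $2r$

Let $s_0=1$ and $s_j=kq^{j-1}$ for $j\ge1$, so that $s_r=s$. For $j\le r$, each row of $P_j$ is uniform on $s_j$ distinct nodes. Thus $(P_j^2)_{ii}=1/s_j$. Define

$$W_j=\langle x,(I-P_j^2)x\rangle=\sum_i(P_jx)_i\big(1-(P_jx)_i\big),\qquad E_j=\langle P_jx,(I-P)P_jx\rangle.$$

Both are nonnegative. A flip changes $P_jx$ by $1$ in the $\ell^1$ norm, so $W_j$ is $1$-Lipschitz. Since $W_j=N-\langle x,P_j^2x\rangle$ and $LN=0$, (4) gives

$$LW_j=2E_j-\frac{2D}{s_j}.\tag{13}$$

We now express $Z_{2r}$ through the $E_j$. On the $k$-regular tree, follow one non-backtracking walk of length $j$ by another. The second retraces at least $l$ steps of the first with probability $1/s_l$. Therefore

$$P_j^2=\frac1{s_j}I+\sum_{l=0}^{j-1}\Big(\frac1{s_l}-\frac1{s_{l+1}}\Big)P_{2j-2l}.$$

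This is an identity between the polynomials defined by (5), so it also holds on $G$. Subtracting $1/q$ times the same identity for $j-1$ yields

$$q^2P_{2j}=P_{2j-2}+kqP_j^2-kP_{j-1}^2.$$

Hence $q^2Z_{2j}=Z_{2j-2}+kqE_j-kE_{j-1}$. Multiply by $q^{2j-2}$, sum over $1\le j\le r$, and use $Z_0=E_0$. The result is

$$Z_{2r}=\frac kqE_r-\frac{q^2-1}q\sum_{j=1}^{r-1}q^{2j-2r}E_j-q^{1-2r}E_0.$$

In particular $|Z_{2r}|\le2\sum_{j=0}^rq^{j-r}E_j$. By (13), the $2$-Lipschitz function $H_2=\sum_{j=0}^rq^{j-r}W_j$ satisfies

$$LH_2\ge|Z_{2r}|-\frac{4rD}s.\tag{14}$$

### 4.3 Configurations with Few Disagreeing Edges

Write $W=W_r$. We show that when $W$ is small, it has either a large variance or an upward drift.

Each step of a non-backtracking walk from a uniform node traverses a uniform edge. The Cauchy–Schwarz inequality along the walk therefore gives, for every vector $f$,

$$\langle f,(I-P_r^2)f\rangle\le2\langle f,(I-P_r)f\rangle\le2r^2\langle f,(I-P)f\rangle.\tag{15}$$

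In particular $W\le2r^2D$.

Let $z=P_rx$ and $\bar z=P_rz$. Let $V_i=\sum_j(P_r)_{ij}z_j^2-\bar z_i^2\ge0$ be the variance of $z$ on the sphere of radius $r$ around $i$. Then

$$\bar z_i(1-\bar z_i)=\sum_j(P_r)_{ij}z_j(1-z_j)+V_i\le\frac Ws+V_i.$$

By (15), $\sum_iV_i=\langle z,(I-P_r^2)z\rangle\le2r^2E_r$. Since $\partial_iW=(1-2x_i)(1-2\bar z_i)-1/s$, we have $(\partial_iW)^2\ge1-4\bar z_i(1-\bar z_i)-2/s$. Consequently,

$$\sum_i\rho_i(\partial_iW)^2\ge2D\Big(1-\frac{2+4W}s\Big)-8r^2E_r.\tag{16}$$

Define a convex function $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(y)=\log(1+\min(y,s+1))$. If $W\le s$, Taylor's theorem gives

$$\partial_i\psi(W)\ge\psi'(W)\,\partial_iW+\frac{(\partial_iW)^2}{2(2+W)}.$$

Together with (13) and (16), this yields

$$L\psi(W)\ge\frac D{2+W}-2r^2E_r-\big(4+2\log(s+2)\big)\frac Ds.\tag{17}$$

If $W>s$, then (17) still holds, because $L\psi(W)\ge\psi'(W)LW$ by convexity and $D/(2+W)\le D/s$.

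Put $H_3=3r^2(\psi(W)+r^2W)$. We have $(2+W)\min(1,D)\le3r^2D$ and $\log(s+2)=O(r\log k)$. By (13) and (17),

$$LH_3\ge\min(1,D)-O(r^4\log k)\frac Ds,\tag{18}$$

and $H_3$ is $O(r^4\log k)$-Lipschitz.

Finally, set

$$H=H_1-4r^2H_2-\frac{C_1r^5}\delta H_3.$$

Since $\tau\le\delta/(8k)$, inequalities (12), (14) and (18) prove the lemma for a large enough $C$. ∎

## 5 Proof of Lemma 3.5

For a configuration on $B^{(\ell)}$, let $n_j$ be the number of cooperators in block $j$, and let $p_j=n_j/m$. Call a block *mixed* if $0<p_j<1$, and call junction $j$ *reversed* if $(p_j,p_{j+1})=(0,1)$. Let $\mu$ be the number of mixed blocks, $\nu$ the number of reversed junctions, and $\chi=\mu+\nu$. Then $\chi=0$ exactly for prefixes.

Call a junction *active* if one of its links has disagreeing endpoints. At most $2\mu$ junctions touch a mixed block. Between any two junctions with $(p_j,p_{j+1})=(1,0)$ there is a mixed block or a reversed junction, so there are at most $\mu+\nu+1$ of these. Thus at most $3\mu+2\nu+1$ junctions are active.

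Let $J_j$ be the sum, over the two links of junction $j$, of the value at the left endpoint minus the value at the right endpoint. Put $J_0=J_\ell=0$. Then $|J_j|\le2$ and $Ln_j=(J_{j-1}-J_j)/k$. We use three nonnegative functions.

**Inversions.** Let $\mathrm{Inv}=m\sum_{j<j'}(1-p_j)p_{j'}$. This function is affine in each $n_j$, so summation by parts gives

$$L\,\mathrm{Inv}=\frac1k\sum_{j<\ell}J_j(1-p_j+p_{j+1})\le\frac{8\mu-4\nu}k.$$

Here a reversed junction contributes $-4/k$, a junction touching a mixed block contributes at most $4/k$, and all other junctions contribute zero.

**Entropy.** Let $\lambda=1+\log m$. Define $\varphi$ on $\{0,\dots,m\}$ by $\varphi(0)=\varphi(m)=0$ and

$$\varphi(a+1)-2\varphi(a)+\varphi(a-1)=-\frac m{a(m-a)},\qquad0<a<m.$$

This function is concave and symmetric. Its increments have absolute value at most $\sum_{a=1}^{m-1}1/a\le\lambda$.

Let $\mathrm{Ent}=\sum_j\varphi(n_j)$. A disagreeing edge inside block $j$ raises $n_j$ at rate $1/k$ and lowers it at the same rate. By (9), these edges contribute at most $-1/4$ to $L\,\mathrm{Ent}$ for each mixed block. An active junction causes flips at total rate at most $4/k$. Hence

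$$L\,\mathrm{Ent}\le-\frac\mu4+\frac{4\lambda}k(3\mu+2\nu+1).$$

Since $k\ge256\lambda$, the function $\Phi=\mathrm{Ent}+5\lambda\,\mathrm{Inv}$ satisfies

$$L\Phi\le\frac\lambda k(4-12\chi).\tag{19}$$

**Variance within blocks.** Let $\Psi=m\sum_jp_j(1-p_j)$. Then

$$L\Psi=\frac2k\sum_{j<\ell}J_j(p_j-p_{j+1})-\frac{2D}m\le\frac4k(3\chi+1)-\frac{2D}m.\tag{20}$$

At a near-prefix, $\mathrm{Inv}=0$, $\Phi\le2\lambda$ and $\Psi\le2$.

Run voter models $X,X',X''$ from $x,x',x''$, using the same updating nodes and the same sampled neighbors. Copying is linear, so $X_t=X'_t-X''_t$ for all $t$. Let $T$ be the first time at which $X'$ and $X''$ are both prefixes. It is finite almost surely, and $X_T$ is an interval.

For $t<T$ we have $\bar\chi_t:=\chi(X'_t)+\chi(X''_t)\ge1$. So (19) gives

$$L\Phi(X'_t)+L\Phi(X''_t)\le-\frac{4\lambda}k\bar\chi_t.$$

By optional stopping, $\frac1n\mathbb E\sum_{t<T}\bar\chi_t\le k$. Applying (20) in the same way, and using $3\bar\chi_t+2\le5\bar\chi_t$, we get

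$$\frac1n\,\mathbb E\sum_{t<T}\big(2D(X'_t)+2D(X''_t)\big)\le m(4+20)=24m.$$

The left side is the expected total number of flips of $X'$ and $X''$ up to time $T$. Every flip of $X$ is a flip of at least one of them. ∎

## 6 Control on Graphs with Small Girth

For large $k$, Theorem 3.2 applies to $B=K_{k+1}$ and $B=K_{k,k}$. These are the two graphs on which Manshadi and Saberi showed that the drift of cooperation is never positive. Chaining them changes at most two edges in each block. Yet for $b/c\ge2$, a controller can then make two adjacent cooperators take over with probability $\Omega(\epsilon b)$.

The free-riding effect that they observed lets a controller push the other way, even when cooperation costs nothing.

**Proposition 6.1.** *Let $B=K_{k+1}$ with $k$ sufficiently large, and let $\ell\ge2$, $b+c>0$ and $\epsilon\in(0,1]$. There is a policy on $B^{(\ell)}$ under which any two adjacent defectors, in a population of cooperators, take over with probability $\Omega(\epsilon(b+kc)/k)$.*

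*Proof.* In this proof $x$ is the indicator of the defectors. By (6), $\Delta(\vec1-x)=\Delta(x)$, so the number of defectors has drift $-\epsilon_t\Delta(x)$.

Call $x$ *exposed* if it differs from an interval $\bar x$ in exactly $40$ nodes, all in one block. Write $x=\bar x+y$ and $Q=(I+P)(bP-cI)$. The nonzero entries of $y$ have the same sign, and

$$\Delta(x)=k\langle(I-P)\bar x,\,Q(\bar x+2y)\rangle+kb\langle y,(P-P^3)y\rangle-kc\big(\|y\|^2-\|Py\|^2\big).$$

The first term is at most $32(b+c)$, because $\|(I-P)\bar x\|_1\le8/k$ and $\|Q(\bar x+2y)\|_\infty\le4(b+c)$. Any two nodes of a block, equal or not, are joined by at least $k^2-O(k)$ walks of length $3$. So $k\langle y,P^3y\rangle\ge40^2-O(1/k)$, while $k\langle y,Py\rangle\le40\cdot39$ and $\|Py\|^2\le40^2/k$. For large $k$ we obtain

$$\Delta(x)\le32(b+c)-\big(40-O(1/k)\big)(b+kc)\le-(b+kc).$$

Define excursions between intervals as in Section 3.2. If the first $40$ flips of an excursion lead to an exposed configuration, the policy sets $\epsilon_t=\epsilon/2$ until the next flip. At all other times it sets $\epsilon_t=0$.

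Suppose that the configuration differs from an interval in $a$ nodes of one block, where $1\le a<40$. Edges inside that block raise and lower $a$ at equal rates, which are at least $1/8$ by (9). Links cause flips at total rate $O(1/k)$. So the next flip raises $a$ with probability at least $1/3$. Selection is therefore used in each excursion with probability at least $3^{-39}$.

The total flip rate at an exposed configuration is $O(1)$. Hence the number of defectors gains $\Omega(\epsilon(b+kc))$ per excursion in expectation.

At most one flip in an excursion is biased. By (3), the law of the sequence of flips in an excursion is then at most $3$ times its law under the voter model. By Lemma 3.5, the gain has second moment at most $75m$. The initial phase is the same as in the proof of Theorem 3.2. Lemma 3.6, with $m=k+1$, completes the proof. ∎

Thus for large $k$ and $b/c>k/(k-2)$, on the same graph and with the same payoffs, timing alone lets either action invade with a probability that does not vanish as $n\to\infty$.

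## 7 Discussion

### 7.1 Relation to Death-Birth Updating

Both theorems extend to the death-birth rule of [4, 11] with a controlled intensity. Normalize the fitness of node $j$ to $1+\epsilon_tu_j$, and assume $\eta\le1/2$. The probability (1) is replaced by

$$(Px)_i+\frac{\epsilon_th_i}{1+\epsilon_t(Pu)_i}.$$

The new flip rates differ from $\rho_i$ by at most $2\eta_t\rho_i$, and from $\tilde\rho_i$ by at most $2\eta_t^2\rho_i$.

Under the hypotheses of Theorem 3.1, (8) still holds, and $L_tF$ changes by at most $5\eta_t^2D\le\delta\eta_tD/(4k)$. So (7) holds with $4k$ in place of $2k$. Part (a) is unchanged. Part (b) holds for $\epsilon_t\ge\alpha\epsilon$ with $\alpha/2$ in place of $\alpha$, both in the condition on $s$ and in the bound.

In Theorem 3.2, each term $\epsilon h_i$ at an interval is multiplied by at least $2/3$, and the flip rates are still at most $2\rho_i$. So the lower bound holds with an extra factor $2/3$.

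### 7.2 The Range of the Parameters

The ratio $k/(k-2)$ in Theorem 3.2 is close to optimal. If $b\le c$, the matrix $(I-P^2)(bP-cI)$ in (6) is negative semidefinite. Then $N$ is a supermartingale under every policy, and two cooperators take over with probability at most $2/n$.

We do not know whether the factor $\log k$ in Corollary 3.3 is necessary. The selection strength allowed in Theorem 3.1 is independent of $n$, but it decreases polynomially in $r$, and we have not tried to optimize the exponent. Finally, Theorem 3.2 requires the degree to be large compared with $\log m$. Finding the order of $\Pi(k,g)$ for fixed $k$ as $g\to\infty$ remains open.

## References

1. B. Allen, G. Lippner, Y.-T. Chen, B. Fotouhi, N. Momeni, S.-T. Yau and M. A. Nowak. Evolutionary dynamics on any population structure. *Nature* 544, 2017.
2. Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial and S. Phillips. Biased random walks. *Combinatorica* 16, 1996.
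3. A. E. Brouwer, A. M. Cohen and A. Neumaier. *Distance-Regular Graphs*. Springer, 1989.
4. Y.-T. Chen. Sharp benefit-to-cost rules for the evolution of cooperation on regular graphs. *Ann. Appl. Probab.* 23, 2013.
5. Y.-T. Chen. Wright–Fisher diffusions in stochastic spatial evolutionary games with death–birth updating. *Ann. Appl. Probab.* 28, 2018.
6. Y.-T. Chen, A. McAvoy and M. A. Nowak. Fixation probabilities for any configuration of two strategies on regular graphs. *Sci. Rep.* 6, 2016.
7. J. T. Cox and R. Durrett. Hybrid zones and voter model interfaces. *Bernoulli* 1, 1995.
8. J. T. Cox, R. Durrett and E. A. Perkins. Voter model perturbations and reaction diffusion equations. *Astérisque* 349, 2013.
9. V. H. Manshadi and A. Saberi. Prisoner's dilemma on graphs with large girth. arXiv:1102.1038, 2011.
10. A. Moawad, A. Abbara and A.-F. Bitbol. Evolution of cooperation in deme-structured populations on graphs. arXiv:2309.09876, 2023.
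11. H. Ohtsuki, C. Hauert, E. Lieberman and M. A. Nowak. A simple rule for the evolution of cooperation on graphs and social networks. *Nature* 441, 2006.
12. M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. System Sci.* 33, 1986.
13. A. Sturm and J. M. Swart. Tightness of voter model interfaces. *Electron. Commun. Probab.* 13, 2008.
14. A. Traulsen and M. A. Nowak. Evolution of cooperation by multilevel selection. *Proc. Natl. Acad. Sci. USA* 103, 2006.
15. L. Zino, G. Como and F. Fagnani. Fast spread in controlled evolutionary dynamics. arXiv:1910.04718, 2019.
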